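\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill $\Box$\medskip}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\begin{document}

\title{Finite element error estimates for energy regularized elliptic
optimal control problems with targets that violate the state or
control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study piecewise linear finite elements for the distributed control of
the Poisson equation in up to three dimensions, with energy regularization,
box constraints, and regularization parameter $\varrho=h^2$. Gangl,
L\"oscher and Steinbach proved second order convergence for $H^2$ targets
which satisfy the constraints. We remove the latter condition and give
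estimates which are explicit in the $L^2$ distance $d$ of the target from
the admissible set. For state constraints on Lipschitz polytopes, with
target and barriers in $H^2$ and compatible with the boundary condition,
the error is of order $h^2+h^{3/2}d^{1/4}$. For bounded control constraints
on convex polytopes it is of order $h^2+h\,d^{1/2}$. Nothing is assumed
about the active sets, and examples show that the new terms are sharp in
both $h$ and $d$. We also treat less regular targets and unbounded control
constraints. For state constraints, local mesh refinement and a smaller
$\varrho$ restore the order $h^2$ with a comparable number of elements.
\end{abstract}

\section{Introduction}
In a tracking type optimal control problem one looks for a state close to a
prescribed target while penalizing the size of the control, see
\cite{Troeltzsch}. If the control of the Poisson equation is measured in
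the energy space $H^{-1}(\Omega)$, it can be eliminated, and the state
solves a singularly perturbed reaction--diffusion equation. The
regularization error of this problem was analyzed in \cite{NS}, and the
coupling $\varrho=h^2$ of regularization parameter and mesh size goes back
to \cite{LSY}. Box constraints turn the equation into a variational
inequality. For state constraints and fixed $\varrho$, its finite element
error was estimated by Gong and Tan \cite{GT}. Gangl, L\"oscher and
Steinbach \cite{GLS} treated both state and control constraints with
$\varrho=h^2$, for targets which satisfy the constraints. Their approach
was carried over to the heat equation in \cite{LRS} and placed in an
abstract framework in \cite{LLSY}.

Let $\Omega\subset\mathbb{R}^n$, $n\le3$, be a bounded Lipschitz polytope.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(\Omega)$, $|\cdot|_k$ for the seminorm of $H^k(\Omega)$,
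$v^\pm:=\max\{\pm v,0\}$, and
\[
 \|v\|_\varrho^2:=\|v\|^2+\varrho\,\|\nabla v\|^2 .
\]
Let $S:H^{-1}(\Omega)\to H^1_0(\Omega)$ be the inverse of $-\Delta$. Given
$\overline u\in L^2(\Omega)$ and $\varrho>0$, we minimize
\[
 \frac12\,\|u-\overline u\|^2+\frac\varrho2\,\|z\|^2_{H^{-1}(\Omega)}
 \quad\mbox{subject to}\quad u=Sz\in K,
\]
where $\|z\|_{H^{-1}(\Omega)}=\|\nabla Sz\|$, and $K$ is one of the sets
\[
 K_s:=\{v\in H^1_0(\Omega): g_-\le v\le g_+\},\qquad
 K_c:=\{Sz: z\in L^2(\Omega),\ f_-\le z\le f_+\}.
\]
Throughout the paper we assume
\begin{equation}\label{data}
 g_\pm\in H^2(\Omega),\quad g_-\le g_+\ \mbox{in }\Omega,\quad
 g_-\le0\le g_+\ \mbox{on }\partial\Omega,\qquad
 f_\pm\in L^2(\Omega),\quad f_-\le f_+ .
\end{equation}
In \cite{GLS} the control bounds are imposed weakly on
$z\in H^{-1}(\Omega)$. This gives the same set $K_c$, because the weak
bounds imply $|\langle z,v\rangle|\le\langle|f_-|+|f_+|,|v|\rangle$.
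The optimal state is the unique $u_\varrho\in K$ with
\begin{equation}\label{VI}
 \langle u_\varrho-\overline u,v-u_\varrho\rangle
 +\varrho\,\langle\nabla u_\varrho,\nabla(v-u_\varrho)\rangle\ge0
 \quad\mbox{for all } v\in K .
\end{equation}

We use conforming, shape regular meshes of closed simplices $\tau$ with
diameters $h_\tau$, and $h:=\max h_\tau\le1$. Shape regularity is understood
to include that touching elements have comparable diameters. Let
$V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions, and let $I_h$ denote nodal interpolation. As in \cite{GLS},
$K_h$ is one of the sets
\begin{align*}
 K_{sh}&:=\{v_h\in V_h: I_hg_-\le v_h\le I_hg_+\},\\
 K_{ch}&:=\{v_h\in V_h:\langle f_-,\varphi\rangle\le
 \langle\nabla v_h,\nabla\varphi\rangle\le\langle f_+,\varphi\rangle
 \mbox{ for all } 0\le\varphi\in V_h\},
\end{align*}
and $u_{\varrho h}\in K_h$ solves \eqref{VI} with $K_h$ in place of $K$.
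The main result of \cite{GLS} reads as follows.

\begin{theorem}[{\cite[Theorems 3.2 and 3.4]{GLS}}]\label{thm:GLS}
Let $\Omega$ be convex, $\varrho=h^2$, and
$\overline u\in K\cap H^2(\Omega)$. For $K=K_s$ assume also
$g_\pm\in H^1_0(\Omega)$, $g_-<g_+$, and $0\in K_s$. Then
\[
 \|u_\varrho-u_{\varrho h}\|_\varrho\le c\,h^2
 \begin{cases}
 \|\Delta\overline u\|+\|\Delta g_-\|+\|\Delta g_+\|,&K=K_s,\\
 \|\Delta\overline u\|+\|f_-\|+\|f_+\|,&K=K_c.
 \end{cases}
\]
\end{theorem}

\noindent
The hypothesis $\overline u\in K$ excludes the case in which the
constraints prevent the target from being reached. It already fails in
experiments of \cite{GLS}, where for instance $g_+=\overline u/2$. Without
it, the underlying estimate \cite[Lemma 3.1]{GLS} gives no convergence,
since its right-hand side contains $\|u_\varrho-\overline u\|$. In the
parabolic setting it is remarked in \cite[Section 4]{LRS}, without proof,
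that the target may be replaced by its projection onto $K$. For state
constraints, however, this projection has kinks and is in general not in
$H^2(\Omega)$.

Our purpose is to remove the hypothesis $\overline u\in K$. Let $u_0$ be
the $L^2$ projection of $\overline u$ onto the $L^2$ closure of $K$, and put
\[
 d:=\|\overline u-u_0\|,\qquad
 E:=\|u_\varrho-u_{\varrho h}\|_\varrho+\|u_0-u_{\varrho h}\| .
\]
With constants depending on norms of the data, we prove the following.
\begin{enumerate}
\item For state constraints, $\overline u\in H^2(\Omega)\cap H^1_0(\Omega)$
and $\varrho\le h^2$, we have
\[
 E\le c\,(h^2+h^{3/2}d^{1/4}).
\]
The domain need not be convex. Theorem~\ref{thm:state} also covers targets
of every smoothness $s\in[0,2]$.
\item For control constraints with $f_+-f_-\in L^q(\Omega)$,
$2\le q\le\infty$, convex $\Omega$, $\overline u\in L^2(\Omega)$ and
$\varrho\le h^2$, Theorem~\ref{thm:control} gives
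\[
 E\le c\,(h^2+h^{1-1/(2q)}d^{1/2}).
\]
\item The terms $h^{3/2}d^{1/4}$ and, for $q=\infty$, $h\,d^{1/2}$ are
attained. For $q<\infty$ and $n\ge2$, the exponent $1-1/(2q)$ is the best
one that holds uniformly on bounded sets of data. See
Theorems~\ref{thm:lowstate}--\ref{thm:lowq}.
\item For state constraints, $n\in\{2,3\}$ and
$\overline u\in H^2(\Omega)\cap H^1_0(\Omega)$, bisection of a suitably
labeled initial mesh yields $O(H^{-n})$ elements on which $E\le c\,H^2$ for
all $\varrho\le H^{8/3}$. See Theorem~\ref{thm:refine}.
\end{enumerate}
For $d=0$, the first two statements give Theorem~\ref{thm:GLS}. By the third
one, its conclusion is false for general targets.

Several ideas come from earlier work. The order $3/2$ is familiar from
piecewise linear controls with a fixed $L^2$ regularization, where it is
derived under an assumption on the elements containing a kink
\cite{BV,Roesch}. We use a one-dimensional argument instead, which is
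modeled on the study of truncation in Besov spaces
\cite{BM,Oswald,Savare} and its relation to functions of bounded
$p$-variation \cite{BLS}. The comparison of variational inequalities
follows Falk \cite{Falk}. For control constraints we use the Ritz
projection of the state as in \cite{GLS}, and that of the adjoint state as
Deckelnick and Hinze \cite{DH} do for the variational discretization with
$\varrho=0$. The set $K_{ch}$ causes an additional consistency error which
does not occur in \cite{DH}. The mesh construction is a thresholding
procedure of the type analyzed in \cite{BDDP}.

Section~\ref{sec:reg} compares $u_\varrho$ with $u_0$.
Section~\ref{sec:fem} contains the finite element error estimates, and
Section~\ref{sec:low} the lower bounds. Unless stated otherwise, $c>0$
depends only on $\Omega$, the shape regularity, and the index $s$. The
notation $a\simeq b$ means $a\le cb$ and $b\le ca$.

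\section{Regularization error estimates}\label{sec:reg}
We start with two facts which hold for both types of constraints. Suppose
that $\overline u$ is replaced by another target $v$. Adding the two
variational inequalities shows that $u_\varrho$ and $u_{\varrho h}$ change
by at most $\|\overline u-v\|$ in the norm $\|\cdot\|_\varrho$. The same is
true for $u_0$ in $L^2(\Omega)$. Indicating the target in brackets, we get
\begin{equation}\label{stab}
 E[\overline u]\le E[v]+4\,\|\overline u-v\| .
\end{equation}
If $u_0\in K$, we can test \eqref{VI} with $u_0$. Since
$\langle u_0-\overline u,u_0-u_\varrho\rangle\le0$, this gives
\begin{equation}\label{basic}
 \|u_0-u_\varrho\|_\varrho^2\le
 \varrho\,\langle\nabla u_0,\nabla(u_0-u_\varrho)\rangle .
\end{equation}

\subsection{State constraints}
By truncating smooth approximations one sees that the $L^2$ closure of
$K_s$ consists of all functions between $g_-$ and $g_+$. Therefore
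\begin{equation}\label{u0}
 u_0=\overline u-w_1^++w_2^+,\qquad
 w_1:=\overline u-g_+,\quad w_2:=g_--\overline u .
\end{equation}
For $\overline u\in H^2(\Omega)\cap H^1_0(\Omega)$, both $w_1$ and $w_2$
belong to
\[
 W:=\{w\in H^2(\Omega): w\le0\mbox{ on }\partial\Omega\}
 \subset C(\overline\Omega).
\]
For $w\in W$ we measure the strength of the kink of $w^+$ by
\[
 \beta_r(w):=\sup_{t>0}\,t^{-1/r}\,\|\nabla w\|_{L^r(L_t)},\qquad
 L_t:=\{x\in\Omega: 0<w(x)<t\,|\nabla w(x)|\}.
\]
If $w$ has a regular zero set, $L_t$ is a layer of width about $t$. The
next lemma needs no such regularity.

\begin{lemma}\label{lem:layer}
For $w\in W$ and $r\in[1,2]$ we have
\begin{equation}\label{beta1}
 \beta_r(w)\le c\,|w|_2 .
\end{equation}
If $w=v_0+\dots+v_J$ with $J\ge0$ and $v_j\in H^2(\Omega)$, then for every
$\delta>0$
\begin{equation}\label{beta2}
 \beta_2(w)\le c\,\Big(\delta^{-3/2}\|w^+\|+\delta^{1/2}|v_0|_2
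 +\sum_{j=1}^J|v_j|_1^{1/2}|v_j|_2^{1/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
At each point, $|\nabla w|\le\sqrt n\,|\partial_iw|$ for some $i$. After
replacing $t$ by $\sqrt n\,t$, it is therefore enough to estimate the
integral of $|\partial_iw|^r$ over $\{0<w<t|\partial_iw|\}$ for fixed $i$.
Extend all functions to $H^2(\mathbb{R}^n)$. On almost every line $\gamma$
parallel to the $i$th axis, their restrictions belong to
$H^2(\gamma)\subset C^1(\gamma)$. Fix such a line, and denote derivatives
along it by primes.

Let $I$ run through the components of the relatively open set
$\{x\in\gamma\cap\Omega: w(x)>0,\ w'(x)\ne0\}$, and let
$m_I:=\max_{\overline I}|w'|$ be attained at $x_I\in\overline I$. Since $w$
is positive and monotone on each $I$,
\begin{equation}\label{line}
 \int_{\gamma\cap\Omega\cap\{0<w<t|w'|\}}|w'|^r
 \le\sum_I m_I^{r-1}\int_{I\cap\{w<tm_I\}}|w'|\le t\sum_I m_I^r .
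\end{equation}
At the end point of $I$ where $w$ is largest we have $w>0$. This point lies
in $\Omega$, because $w\le0$ on $\partial\Omega$. By the maximality of $I$,
$w'$ vanishes there. Hence $m_I\le\int_I|w''|$, and
$\sum_Im_I^r\le(\int_{\gamma\cap\Omega}|w''|)^r$. Integration over all
lines and H\"older's inequality give \eqref{beta1}.

For \eqref{beta2} we choose $y_I\in\overline I$ with
\[
 |x_I-y_I|\le\delta,\qquad |w'(y_I)|^2\le3\,\delta^{-3}\int_Iw^2 .
\]
If $|I|\le\delta$, we take the end point just considered. Otherwise we take
a minimum point of $|w'|$ on a closed subinterval of $\overline I$ which has
length $\delta$ and contains $x_I$. On this subinterval, $w$ is at least
$|w'(y_I)|$ times the distance from one of its ends, which gives the
required bound. Now
\[
 m_I\le|w'(y_I)|+\sum_{j=0}^J|v_j'(x_I)-v_j'(y_I)| .
\]
The Cauchy--Schwarz inequality and $(a-b)^2\le2\big|a|a|-b|b|\big|$ yield
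\[
 |v_0'(x_I)-v_0'(y_I)|^2\le\delta\int_I|v_0''|^2,\qquad
 |v_j'(x_I)-v_j'(y_I)|^2\le4\int_I|v_j'|\,|v_j''| .
\]
The intervals $I$ are disjoint. By Minkowski's inequality, with integrals
over $\gamma\cap\Omega$,
\[
 \Big(\sum_Im_I^2\Big)^{1/2}\le
 \Big(3\delta^{-3}\!\int(w^+)^2\Big)^{1/2}
 +\Big(\delta\!\int|v_0''|^2\Big)^{1/2}
 +2\sum_{j=1}^J\Big(\int|v_j'|\,|v_j''|\Big)^{1/2}.
\]
We insert this into the square root of \eqref{line} and take the $L^2$ norm
over all lines.
\end{proof}

\begin{lemma}\label{lem:regstate}
Let $K=K_s$ and $\overline u\in H^2(\Omega)\cap H^1_0(\Omega)$, and put
\[
 A:=|\overline u|_2+|g_-|_2+|g_+|_2,\qquad B:=\beta_2(w_1)+\beta_2(w_2).
\]
Then, for all $\varrho>0$ and $v\in H^1_0(\Omega)$,
\begin{align}
 \varrho\,|\langle\nabla u_0,\nabla v\rangle|
 &\le c\,(\varrho A+\varrho^{3/4}B)\,\|v\|_\varrho,\label{weak}\\
 \|u_0-u_\varrho\|_\varrho&\le c\,(\varrho A+\varrho^{3/4}B).\label{regstate}
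\end{align}
\end{lemma}

\begin{proof}
Let $w\in W$ and $t=\sqrt\varrho$. Define $\sigma\in H^1(\Omega)^n$ by
\[
 \sigma_i:=\max\big\{-w^+/t,\ \min\{\partial_iw,\ w^+/t\}\big\}.
\]
We have $\sigma_i=0$ where $w\le0$, and $\sigma_i=\partial_iw$ where $w>0$
and $t|\partial_iw|\le w$. The remaining set is contained in $L_t$, and
there $\sigma_i=\pm w/t$. Two $H^1$ functions have the same gradient almost
everywhere on the set where they agree. Thus
\[
 |\partial_iw^+-\sigma_i|\le|\nabla w|\,\mathbf{1}_{L_t},\qquad
 |\nabla\sigma_i|\le|\nabla\partial_iw|+t^{-1}|\nabla w|\,\mathbf{1}_{L_t}.
\]
Writing $\langle\nabla w^+,\nabla v\rangle
=\langle\nabla w^+-\sigma,\nabla v\rangle-\langle\mathrm{div}\,\sigma,v\rangle$,
we obtain
\[
 t^2\,|\langle\nabla w^+,\nabla v\rangle|\le
 c\,t^2|w|_2\|v\|+c\,t^{3/2}\beta_2(w)\,\big(\|v\|+t\|\nabla v\|\big).
\]
Together with \eqref{u0} and
$|\langle\nabla\overline u,\nabla v\rangle|\le\|\Delta\overline u\|\,\|v\|$,
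this proves \eqref{weak}. Since $u_0\in K_s$, \eqref{regstate} follows from
\eqref{basic}.
\end{proof}

\subsection{Control constraints}
Here $\Omega$ is convex, so that $\|Sz\|_{H^2(\Omega)}\le c\,\|z\|$, see
\cite{Grisvard}. The set of admissible controls is weakly compact in
$L^2(\Omega)$. Hence $K_c$ is closed in $L^2(\Omega)$, and $u_0=Sz_0$ with
$f_-\le z_0\le f_+$.

\begin{lemma}\label{lem:regcontrol}
Let $K=K_c$ and $\overline u\in L^2(\Omega)$. Among the controls between
$f_-$ and $f_+$, $z_0$ is characterized by
\begin{equation}\label{compl}
 (f_+-z_0)\,p^+=(z_0-f_-)\,p^-=0,\qquad p:=S(\overline u-Sz_0).
\end{equation}
Moreover, $|p|_2\le c\,d$, and
\begin{equation}\label{regcontrol}
 \|u_0-u_\varrho\|_\varrho\le\varrho\,\|z_0\| .
\end{equation}
\end{lemma}

\begin{proof}
The function $Sz_0$ is the projection of $\overline u$ if and only if
$\langle p,z-z_0\rangle=\langle\overline u-Sz_0,Sz-Sz_0\rangle\le0$ for all
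$f_-\le z\le f_+$. This is equivalent to \eqref{compl}. The bound for $p$
follows from $\|\Delta p\|=d$. Finally, the right-hand side of
\eqref{basic} equals $\varrho\,\langle z_0,u_0-u_\varrho\rangle$.
\end{proof}

\section{Finite element discretization}\label{sec:fem}
We compare $u_{\varrho h}$ directly with $u_0$, so that no regularity of
$u_\varrho$ is needed. For $v_h\in K_h$ and $e_h:=v_h-u_{\varrho h}$, the
discrete variational inequality gives
\begin{equation}\label{basich}
 \|e_h\|_\varrho^2\le\langle v_h-\overline u,e_h\rangle
 +\varrho\,\langle\nabla v_h,\nabla e_h\rangle .
\end{equation}
For both types of constraints, the right-hand side will involve the
interpolation of a positive part. We say that $w\in W$ \emph{cuts} the
element $\tau$ if $\min_\tau w\le0<\max_\tau w$, and we set
\[
 \eta_\tau(w):=\begin{cases}|\tau|^{1/2}\max_\tau w&\mbox{if $w$ cuts }\tau,\\
 0&\mbox{otherwise},\end{cases}
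 \qquad \eta(w):=\Big(\sum_\tau\eta_\tau(w)^2\Big)^{1/2}.
\]
Let $\omega_\tau$ be the interior of the union of all elements touching
$\tau$. We use the standard interpolation, inverse and Ritz projection
estimates \cite{BS} without further comment, and $I_hw^+$ stands for
$I_h(w^+)$.

\begin{lemma}\label{lem:interp}
For $w\in W$, $r\in[1,2]$ and $\varrho>0$ we have
\begin{align}
 \eta_\tau(w)&\le c\,\Big(h_\tau^2\,|w|_{H^2(\omega_\tau)}
 +h_\tau|\tau|^{1/2-1/r}\,\|\nabla w\|_{L^r(\omega_\tau\cap L_{3h_\tau})}\Big),
 \label{local}\\
 \eta(w)&\le c\,\big(h^2|w|_2+h^{3/2}\beta_2(w)\big),\label{eta}\\
 \|w^+-I_hw^+\|_{L^r(\Omega)}&\le c\,h^{1+1/r}\,|w|_2,\label{intr}\\
 \|w^+-I_hw^+\|_\varrho&\le
 c\,\big((h^2+\varrho)|w|_2+\varrho^{3/4}\beta_2(w)+\eta(w)\big).\label{intrho}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $w$ cuts $\tau$. Let $\ell$ be the affine function on
$\mathbb{R}^n$ which interpolates $w$ at the vertices of $\tau$, and put
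\[
 a:=\max_\tau\ell,\qquad G:=h_\tau|\nabla\ell|,\qquad
 \varepsilon:=h_\tau^{2-n/2}|w|_{H^2(\omega_\tau)} .
\]
From $\|w-\ell\|_{L^\infty(\tau)}\le c\,\varepsilon$ and
$\min_\tau w\le0$ we get
\[
 \max_\tau w\le a+c\,\varepsilon,\qquad a\le G+c\,\varepsilon .
\]
If $a\le0$, this proves \eqref{local}. Otherwise $a$ is the value of $w$ at
a vertex which cannot lie on $\partial\Omega$. Around this vertex there is
a ball $D\subset\omega_\tau$ of radius $c_0h_\tau$, where $c_0\in(0,1]$
depends only on the shape regularity. We have
\begin{equation}\label{BH}
 \|w-\ell\|_{L^2(D)}+h_\tau\|\nabla(w-\ell)\|_{L^2(D)}
 \le c\,|D|^{1/2}\varepsilon .
\end{equation}
Indeed, the Bramble--Hilbert lemma gives \eqref{BH} for some affine
$\widetilde\ell$ in place of $\ell$. The affine function
$\ell-\widetilde\ell$ is then bounded by $c\,|D|^{1/2}\varepsilon$ in
$L^2(D\cap\tau)$, and $D\cap\tau$ contains a ball of radius $\simeq h_\tau$.

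Consider the Lipschitz function
$\Psi(y,\xi):=(\min\{y,3|\xi|-y\})^+$ on $\mathbb{R}\times\mathbb{R}^n$.
On one half of $D$ we have $a\le\ell\le a+G$, and there
\[
 \Psi(\ell,h_\tau\nabla\ell)\ge\min\{a,2G-a\}\ge a-c\,\varepsilon .
\]
On the other hand,
$\Psi(w,h_\tau\nabla w)\le3h_\tau|\nabla w|\,\mathbf{1}_{L_{3h_\tau}}$.
Averaging over the half ball and using \eqref{BH}, we find
\[
 a\le c\,\varepsilon+c\,h_\tau|\tau|^{-1}
 \|\nabla w\|_{L^1(\omega_\tau\cap L_{3h_\tau})} .
\]
This is \eqref{local} for $r=1$, and H\"older's inequality gives the other
cases. The sets $\omega_\tau$ have bounded overlap, and
$L_{3h_\tau}\subset L_{3h}$. Summation with $r=2$ therefore yields
\eqref{eta}.

On an element which is not cut, $w^+$ coincides with $w$ or with $0$. These
elements contribute at most $c\,h^2|w|_2$ to the left-hand side of
\eqref{intr}, and at most $c\,(h^2+\sqrt\varrho\,h)|w|_2$ to that of
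\eqref{intrho}. On a cut element, both $w^+$ and $I_hw^+$ take values in
$[0,|\tau|^{-1/2}\eta_\tau(w)]$. By \eqref{local} and H\"older's inequality,
\[
 \sum_\tau|\tau|^{1-r/2}\eta_\tau(w)^r
 \le c\,\big(h^{2r}|w|_2^r+h^{r+1}\beta_r(w)^r\big),
\]
so that \eqref{intr} follows from \eqref{beta1}.

It remains to bound the gradients on cut elements. Let $t=\sqrt\varrho$.
Outside $L_t$ we have $t|\nabla w^+|\le w^+$. Hence
\[
 t\,\|\nabla w^+\|_{L^2(\tau)}\le t\,\|\nabla w\|_{L^2(\tau\cap L_t)}+\eta_\tau(w),
 \qquad
 t\,\|\nabla I_hw^+\|_{L^2(\tau)}\le c\,t\,h_\tau^{-1}\eta_\tau(w).
\]
If $h_\tau\ge t$, the last term is at most $c\,\eta_\tau(w)$. If
$h_\tau<t$, then \eqref{local} bounds it by
$c\,t^2|w|_{H^2(\omega_\tau)}+c\,t\,\|\nabla w\|_{L^2(\omega_\tau\cap L_{3t})}$.
Summing the squares proves \eqref{intrho}.
\end{proof}

\subsection{State constraints}
We first give an estimate in which $\varrho$ is not coupled to the mesh.

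\begin{lemma}\label{lem:state}
Under the assumptions of Lemma~\ref{lem:regstate}, for every $\varrho>0$,
\begin{equation}\label{general}
 E\le c\,\Big((h^2+\varrho)A+\varrho^{3/4}B+\eta(w_1)+\eta(w_2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take $v_h=I_hu_0\in K_{sh}$ in \eqref{basich}. By \eqref{u0},
\[
 \|e_h\|_\varrho^2\le\|I_hu_0-u_0\|_\varrho\|e_h\|_\varrho
 +\varrho\,\langle\nabla u_0,\nabla e_h\rangle
 -\langle w_1^+,e_h\rangle+\langle w_2^+,e_h\rangle .
\]
If $w_1>0$ on all of $\tau$, then $e_h=I_hg_+-u_{\varrho h}\ge0$ on $\tau$.
Thus $w_1^+e_h\ge0$ on every element which is not cut by $w_1$, and
\[
 -\langle w_1^+,e_h\rangle\le\eta(w_1)\,\|e_h\| .
\]
Likewise $e_h\le0$ on elements where $w_2>0$, which gives
$\langle w_2^+,e_h\rangle\le\eta(w_2)\|e_h\|$. By \eqref{u0} and
\eqref{intrho}, $\|I_hu_0-u_0\|_\varrho$ is bounded by the right-hand side
of \eqref{general}. With \eqref{weak}, the same bound follows for
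$\|e_h\|_\varrho$, and hence for $\|u_0-u_{\varrho h}\|_\varrho$. The proof
is completed by \eqref{regstate}.
\end{proof}

\noindent
We measure the regularity of the target in the spaces
\[
 X^s:=[L^2(\Omega),H^2(\Omega)\cap H^1_0(\Omega)]_{s/2},\qquad 0\le s\le2 .
\]
For convex $\Omega$ this is the scale used in \cite{GLS}. Since the
embedding $X^2\subset L^2(\Omega)$ is dense and compact, $L^2(\Omega)$ has
an orthonormal basis $(\phi_k)$ which is also an orthogonal basis of $X^2$.
Writing $\|\phi_k\|_{H^2(\Omega)}=\lambda_k^2$ with $\lambda_k\ge1$, we use
the norm $\|v\|_{X^s}^2=\sum_k\lambda_k^{2s}\langle v,\phi_k\rangle^2$. The
orthogonal projection $P_\delta$ onto the span of all $\phi_k$ with
$\lambda_k\le1/\delta$ satisfies
\begin{equation}\label{spectral}
 \|v-P_\delta v\|\le\delta^s\|v\|_{X^s},\qquad
 |P_\delta v|_2\le\delta^{s-2}\|v\|_{X^s}.
\end{equation}

\begin{theorem}\label{thm:state}
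Let $\Omega$ be a Lipschitz polytope, $K=K_s$ with \eqref{data}, and
$\overline u\in X^s$ for some $s\in[0,2]$. Let $M>0$ satisfy
$\|\overline u\|_{X^s}+|g_-|_2+|g_+|_2\le M$. Then, for $0<\varrho\le h^2$,
\[
 E\le c\begin{cases}
 M h^s,&0\le s<3/2,\\[1mm]
 M h^{3/2}\,\sqrt{\log\big(2+d/(Mh^{3/2})\big)},&s=3/2,\\[1mm]
 M h^s+h^{3/2}\,M^{3/(2s)}\,d^{\,1-3/(2s)},&3/2<s\le2 .
 \end{cases}
\]
\end{theorem}

\begin{proof}
We first note that $d\le cM$. Indeed, \eqref{u0} gives
$d\le\|\overline u\|+\|(g_-)^+\|+\|(g_+)^-\|$. The functions $w=g_-$ and
$w=-g_+$ belong to $W$, so that
$\|\nabla w^+\|^2=-\langle\Delta w,w^+\rangle$. Friedrichs' inequality then
gives $\|w^+\|\le c\,|w|_2$.

We apply Lemma~\ref{lem:state} to the target $P_h\overline u$, and from now
on $w_1$, $w_2$, $A$ and $B$ refer to this target. By \eqref{spectral},
\[
 A\le cMh^{s-2},\qquad \|w_i^+\|\le d+Mh^s .
\]
Combining \eqref{stab}, \eqref{general} and \eqref{eta}, we obtain
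\begin{equation}\label{EB}
 E\le c\,(Mh^s+h^{3/2}B).
\end{equation}

To estimate $B$, put $\delta=2^Jh$. Here $J\ge0$ is the smallest integer
with $\delta\ge1$ if $s<3/2$, and the smallest integer with
$M\delta^s\ge d$ if $s\ge3/2$. In both cases $h\le\delta\le c$ and
$\|w_i^+\|\le cM\delta^s$. With $\delta_j=2^{-j}\delta$ and
$v_j=(P_{\delta_j}-P_{\delta_{j-1}})\overline u$ we have
\[
 w_1=(P_\delta\overline u-g_+)+\sum_{j=1}^Jv_j,\qquad
 w_2=(g_--P_\delta\overline u)-\sum_{j=1}^Jv_j .
\]
The terms in parentheses have $H^2$ seminorms at most $cM\delta^{s-2}$.
From the definition of $v_j$ and $|v_j|_1^2\le\|v_j\|\,\|\Delta v_j\|$ we get
$|v_j|_k\le c\,\delta_j^{s-k}\|v_j\|_{X^s}$ for $k=0,1,2$. Moreover,
$\sum_j\|v_j\|_{X^s}^2\le M^2$. Now \eqref{beta2} and the Cauchy--Schwarz
inequality give
\[
 B\le c\,\Big(M\delta^{s-3/2}+\sum_{j=1}^J\delta_j^{s-3/2}\|v_j\|_{X^s}\Big)
 \le cM\Big(\sum_{j=0}^J\delta_j^{2s-3}\Big)^{1/2}.
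\]
The last sum is at most $c\,h^{2s-3}$ for $s<3/2$, equal to $J+1$ for
$s=3/2$, and at most $c\,\delta^{2s-3}$ for $s>3/2$. In the last two cases,
the minimality of $J$ implies $2^Jh=\delta\le\max\{h,2(d/M)^{1/s}\}$.
Inserting these bounds into \eqref{EB} proves the theorem.
\end{proof}

\begin{remark}
For $s=2$ the estimate reads $E\le c\,(Mh^2+h^{3/2}M^{3/4}d^{1/4})$. For
every $s$, the order $h^s$ holds as long as $d\le Mh^s$. For $d=0$ this is
the order stated in {\rm\cite[Corollary 3.3]{GLS}}, although we keep the
$H^2$ seminorms of the barriers for all $s$.
\end{remark}

\subsection{Control constraints}
Let $R_h:H^1_0(\Omega)\to V_h$ be the Ritz projection of the Laplacian.

\begin{theorem}\label{thm:control}
Let $\Omega$ be a convex polytope, $K=K_c$ with \eqref{data}, and
$f_+-f_-\in L^q(\Omega)$ for some $q\in[2,\infty]$. Then, for
$\overline u\in L^2(\Omega)$ and $0<\varrho\le h^2$,
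\[
 E\le c\,\Big(h^2\,\|z_0\|+\min\Big\{d,\
 h^{1-1/(2q)}\,\|f_+-f_-\|_{L^q(\Omega)}^{1/2}\,d^{1/2}\Big\}\Big),
\]
where $z_0=-\Delta u_0$ satisfies $\|z_0\|\le\|f_-\|+\|f_+\|$.
\end{theorem}

\begin{proof}
We have $R_hu_0\in K_{ch}$ and
$\|u_0-R_hu_0\|_\varrho\le c\,h^2\|z_0\|$. Let $p$ be as in \eqref{compl},
and $p_h:=R_hp$. For $v_h=R_hu_0$, inequality \eqref{basich} becomes
\[
 \|e_h\|_\varrho^2\le\langle R_hu_0-u_0+\varrho z_0,e_h\rangle
 -\langle\nabla p_h,\nabla e_h\rangle .
\]
We split $p_h=I_hp_h^+-I_hp_h^-$. Both parts are nonnegative elements of
$V_h$, and may serve as $\varphi$ in the definition of $K_{ch}$. Using
$u_{\varrho h}\in K_{ch}$ and then \eqref{compl}, we get
\begin{align*}
 -\langle\nabla p_h,\nabla e_h\rangle
 &=\langle\nabla u_{\varrho h},\nabla p_h\rangle-\langle z_0,p_h\rangle\\
 &\le\langle f_+-z_0,I_hp_h^+\rangle+\langle z_0-f_-,I_hp_h^-\rangle\\
 &=\langle f_+-z_0,I_hp_h^+-p^+\rangle+\langle z_0-f_-,I_hp_h^--p^-\rangle .
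\end{align*}
At each node, $|p_h^\pm-p^\pm|\le|p_h-p|$. Norm equivalence on each element
gives
\[
 \|I_hp_h^\pm-I_hp^\pm\|\le c\,\|p_h-I_hp\|\le c\,h^2d .
\]
Let $1/r=1-1/q$. Since $\pm p\in W$, \eqref{intr} now shows that
$\|I_hp_h^\pm-p^\pm\|_{L^r(\Omega)}\le c\,h^{2-1/q}d$. Both $f_+-z_0$ and
$z_0-f_-$ lie between $0$ and $f_+-f_-$. Therefore
\[
 \|e_h\|_\varrho^2\le c\,h^2\|z_0\|\,\|e_h\|
 +c\,h^{2-1/q}\,\|f_+-f_-\|_{L^q(\Omega)}\,d .
\]
With Young's inequality and \eqref{regcontrol}, this proves the estimate
with the second entry of the minimum. Applied to the target $u_0$, it gives
$E[u_0]\le c\,h^2\|z_0\|$. The estimate with the first entry then follows
from \eqref{stab}.
\end{proof}

\subsection{Locally refined meshes for state constraints}
In \eqref{general}, the mesh causes a loss of order only through the cut
elements. We show that these can be refined without changing the order of
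the number of unknowns.

Let $n\in\{2,3\}$. We use newest vertex bisection, starting from a mesh
$\mathcal{T}_0$ whose labeling satisfies the matching condition of
\cite{Stevenson}. The following facts are proved in \cite{BDD} for $n=2$
and in \cite{Stevenson} in general. Let $\mathcal{T}_{k+1}$ be the smallest
conforming refinement of $\mathcal{T}_k$ in which all elements of a marked
set $\mathcal{M}_k\subset\mathcal{T}_k$ are bisected. Then these meshes are
uniformly shape regular, and
\begin{equation}\label{closure}
 \#\mathcal{T}_k-\#\mathcal{T}_0\le c\sum_{i<k}\#\mathcal{M}_i .
\end{equation}
In this subsection, $c$ may depend on $\mathcal{T}_0$.

Let $\overline u$, $s$ and $M$ be as in Theorem~\ref{thm:state}, and let
$0<H\le1$. Choose $v\in X^2$ with $\|\overline u-v\|\le MH^s$ and
$|v|_2\le MH^{s-2}$. One can take $v=P_H\overline u$, or $v=\overline u$ if
$s=2$. Put $w_1=v-g_+$ and $w_2=g_--v$. In each step we mark all elements
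with
\begin{equation}\label{mark}
 h_\tau>H\qquad\mbox{or}\qquad
 \eta_\tau(w_1)+\eta_\tau(w_2)>MH^{s+n/2},
\end{equation}
and we stop when there are none. No variational inequality is solved during
this process.

\begin{theorem}\label{thm:refine}
Under these assumptions, the refinement stops at a mesh with at most
$c\,H^{-n}$ elements. On this mesh, $E\le c\,MH^s$ for all
$0<\varrho\le H^{8/3}$.
\end{theorem}

\begin{proof}
The elements of generation $j$, that is, those obtained from
$\mathcal{T}_0$ by $j$ bisections, have disjoint interiors and diameters
$\simeq t_j:=2^{-j/n}$. There are at most $c\,t_j^{-n}$ of them. In
particular, at most $c\,H^{-n}$ elements of all generations satisfy
$h_\tau>H$.

Let $\mathcal{G}_j$ be the set of elements of generation $j$ which are
marked in some step. For $\tau\in\mathcal{G}_j$, let $\omega_\tau$ be the
patch in the mesh of that step. It lies within distance $c\,t_j$ of $\tau$,
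so these patches have bounded overlap for fixed $j$. We sum \eqref{local}
with $r=1$, and use the Cauchy--Schwarz inequality and \eqref{beta1}:
\[
 \sum_{\tau\in\mathcal{G}_j}\eta_\tau(w_i)
 \le c\,t_j^{2-n/2}\big(|w_i|_2+\beta_1(w_i)\big)
 \le c\,t_j^{2-n/2}MH^{s-2}.
\]
By \eqref{mark} and $2-n/2>0$, the number of marked elements with
$h_\tau\le H$ is at most
\[
 c\,H^{-2-n/2}\sum_{t_j\le cH}t_j^{2-n/2}\le c\,H^{-n}.
\]
No element is marked twice. Hence the process stops, and by \eqref{closure}
the final mesh has at most $c\,H^{-n}$ elements. On this mesh, $h\le H$ and
\[
 \eta(w_i)\le c\,H^{-n/2}MH^{s+n/2}=c\,MH^s .
\]
For the target $v$ we have $A+B\le c\,MH^{s-2}$ by \eqref{beta1}. Since
$\varrho\le\varrho^{3/4}\le H^2$, Lemma~\ref{lem:state} gives
$E[v]\le c\,MH^s$, and \eqref{stab} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:low}
The following lower bounds hold for $\|u_\varrho-u_{\varrho h}\|$. They
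therefore apply both to $E$ and to the error in Theorem~\ref{thm:GLS}.

\subsection{State constraints}
Let $g_+=0$, and fix $g_-\in H^2(\Omega)\cap H^1_0(\Omega)$ with $g_-\le0$
in $\Omega$ and $g_-\le-3$ on some cube $Q\subset\Omega$. We consider any
quasi-uniform family of meshes. Constants may now depend on these choices.

\begin{theorem}\label{thm:lowstate}
Let $s\in[0,2]$. There are $c_0,\delta_0>0$ such that for every
$\delta\in(0,\delta_0]$ there is a target
$\overline u\in C_0^\infty(\Omega)$ with $\|\overline u\|_{X^s}\le c$ and
$d\simeq\delta^s$ for which
\[
 \inf_{v_h\in V_h}\|u_\varrho-v_h\|\ge c\,h^{3/2}\,\delta^{s-3/2}
 \qquad\mbox{whenever } h\le c_0\delta \mbox{ and } \varrho=h^2 .
\]
\end{theorem}

\begin{proof}
Write $D(y,R)$ for the ball with center $y$ and radius $R$. Fix
$\phi\in C_0^\infty(D(0,3))$ with $\phi(x)=x_1$ on $D(0,2)$. For small
$\delta\le1$ choose $\simeq\delta^{-n}$ disjoint balls
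$D(y^j,3\delta)\subset Q$, and let
\[
 \overline u(x):=\delta^s\sum_j\phi\big((x-y^j)/\delta\big).
\]
Then $\|\overline u\|\simeq\|\overline u^+\|\simeq\delta^s$ and
$\|\overline u\|_{H^2(\Omega)}\le c\,\delta^{s-2}$. This gives
$d\simeq\delta^s$ and, by interpolation, $\|\overline u\|_{X^s}\le c$. We
have $A\le c\,\delta^{s-2}$, and \eqref{beta2} with $J=0$ yields
$B\le c\,\delta^{s-3/2}$. For $t:=\sqrt\varrho\le\delta$, estimate
\eqref{regstate} becomes
\[
 \|u_\varrho-u_0\|\le c\,\Theta,\qquad \Theta:=t^{3/2}\delta^{s-3/2}.
\]

We next identify the leading term of $u_\varrho$ near the kinks of $u_0$.
Let $Y(\xi):=\xi-\exp(\xi-1)$ for $\xi\le1$ and $Y(\xi):=0$ for $\xi\ge1$.
Then $Y\in C^{1,1}(\mathbb{R})$, and
\[
 Y\le0,\qquad -Y''+Y-\xi=-\xi\,\mathbf{1}_{\{\xi>1\}},\qquad
 |Y(\xi)-\min\{\xi,0\}|\le\exp(-|\xi|).
\]
Put $D_k:=\bigcup_jD(y^j,k\delta)$ for $k=1,2$, and $a:=\delta^{s-1}$. On
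$D(y^j,2\delta)$ let $\xi=(x_1-y^j_1)/t$ and $U:=a\,t\,Y(\xi)$. There we
have $\overline u=at\xi$, $u_0=at\min\{\xi,0\}$, and $g_-\le-3\le U\le0$.
Hence $\|U-u_0\|_{L^2(D_2)}^2\le c\,\delta^{-1}a^2t^3=c\,\Theta^2$, and
$e:=U-u_\varrho$ satisfies $\|e\|_{L^2(D_2)}\le c\,\Theta$.

Choose $\chi\in C_0^\infty(D_2)$ with $0\le\chi\le1$, $\chi=1$ on $D_1$, and
$|\nabla\chi|\le c/\delta$. Then $u_\varrho+\chi^2e\in K_s$. The function
$-\varrho\Delta U+U-\overline u$ is nonpositive and vanishes outside
$\{U=0\}$, whereas $e\ge0$ on $\{U=0\}$. Thus
\[
 \langle U-\overline u,\chi^2e\rangle
 +\varrho\,\langle\nabla U,\nabla(\chi^2e)\rangle\le0 .
\]
We subtract \eqref{VI} with $v=u_\varrho+\chi^2e$, and use
$\langle\nabla e,\nabla(\chi^2e)\rangle=\|\nabla(\chi e)\|^2-\|e\nabla\chi\|^2$.
This gives $\|\chi e\|^2\le\varrho\,\|e\nabla\chi\|^2$, and so
\begin{equation}\label{profile}
 \|U-u_\varrho\|_{L^2(D_1)}\le c\,(t/\delta)\,\Theta .
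\end{equation}

Now let $t=h\le\delta/2$. For each $j$, at least $c\,(\delta/h)^{n-1}$
elements meet the set $\{x_1=y^j_1\}\cap D(y^j,\delta/2)$. Each such
element $\tau$ lies in $D(y^j,\delta)$, and $|\xi|\le1$ on it. Therefore
$-\partial_1^2U\ge c\,a/h$ in its interior. Choose a smooth function
$b\ge0$, supported in the interior of $\tau$, with $\int b\simeq h^n$ and
$\|\partial_1^2b\|\le c\,h^{n/2-2}$. For every $v_h\in V_h$,
\[
 c\,a\,h^{n-1}\le-\int_\tau b\,\partial_1^2U
 =-\int_\tau(U-v_h)\,\partial_1^2b ,
\]
so that $\|U-v_h\|_{L^2(\tau)}\ge c\,a\,h^{1+n/2}$. Summation over these
elements gives $\|U-v_h\|_{L^2(D_1)}\ge c\,\Theta$. For small $h/\delta$
the claim follows from \eqref{profile}.
\end{proof}

\begin{remark}
With $\delta$ fixed, we obtain one smooth target for which the order is
exactly $3/2$. For $s>3/2$ the lower bound is
$c\,h^{3/2}d^{\,1-3/(2s)}$, and for every $s$ the choice $\delta=h/c_0$
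gives $c\,h^s$. Hence Theorem~\ref{thm:state} is sharp in the worst case,
except possibly for the logarithm at $s=3/2$. Moreover,
$\|U-u_0\|_{L^2(D_1)}\ge c\,\Theta$ by the formula for $Y$. For fixed
$\delta$ and small $\varrho$, \eqref{profile} then gives
$E\ge\|u_\varrho-u_0\|\ge c\,\varrho^{3/4}$ on every mesh. For $s=2$, the
exponent $8/3$ in Theorem~\ref{thm:refine} therefore cannot be lowered.
\end{remark}

\subsection{Control constraints}
Let $\Omega=(0,1)^n$. The Kuhn mesh of width $\kappa=1/N$ is obtained by
dividing $\Omega$ into cubes of side $\kappa$, and each cube into the $n!$
simplices around its diagonal in the direction $(1,\dots,1)$. Thus
$h=\sqrt n\,\kappa$. The nodal basis function $\varphi_k$ of an interior
node $x^k$ is point symmetric about $x^k$ and has integral $\kappa^n$. The
stiffness matrix is $\kappa^n$ times the $(2n+1)$-point difference
approximation of $-\Delta$.

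\begin{theorem}\label{thm:lowcontrol}
Let $\Omega=(0,1)^n$ and $f_\pm=\pm1$. For each $\delta=1/m$,
$m\in\mathbb{N}$, there are a target with $\|\overline u\|_{X^2}\le c$ and
$d\simeq\delta^2$, and quasi-uniform meshes with
$h=\sqrt n\,2^{-j}\delta$, such that
\[
 \|u_\varrho-u_{\varrho h}\|\ge c\,h\,d^{1/2}
 \qquad\mbox{for all } j\ge j_0 \mbox{ and } 0<\varrho\le h^2 .
\]
The constants and $j_0$ do not depend on $m$.
\end{theorem}

\begin{proof}
Let first $m=1$, and take the Kuhn mesh with $\kappa=2^{-j}$. Put
\[
 p:=\sin(3\pi x_1)\prod_{i\ge2}\sin(\pi x_i),\qquad z_0:=\sign p,\qquad
 \overline u:=Sz_0-\Delta p\in X^2 .
\]
By Lemma~\ref{lem:regcontrol}, $u_0=Sz_0$. We claim that
$\epsilon:=\|u_0-u_{\varrho h}\|\ge c\,h$ for large $j$. The reason is that
the discrete control switches halfway between two planes of nodes, while
$z_0$ switches at $x_1=1/3$.

In terms of
$\widetilde p_h:=R_hp+R_hS(u_0-u_{\varrho h})-\varrho\,u_{\varrho h}$, the
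discrete problem reads
\[
 \langle\nabla\widetilde p_h,\nabla(v_h-u_{\varrho h})\rangle\le0
 \quad\mbox{for all } v_h\in K_{ch}.
\]
The numbers $\langle\nabla v_h,\nabla\varphi_k\rangle$ can be prescribed
independently. For $u_{\varrho h}\in K_{ch}$, the last condition is thus
equivalent to
\begin{equation}\label{signh}
 \langle\nabla u_{\varrho h},\nabla\varphi_k\rangle
 =\sign\widetilde p_h(x^k)\int_\Omega\varphi_k
 \qquad\mbox{whenever } \widetilde p_h(x^k)\ne0 .
\end{equation}
By Taylor expansion,
$|\langle\nabla(I_hp-R_hp),\nabla\varphi_k\rangle|\le c\,\kappa^{n+2}$. The
maximum principle for the difference operator gives
$\|I_hp-R_hp\|_{L^\infty(\Omega)}\le c\,h^2$. Comparing with nodal
interpolants and using the inverse inequality, we also have
$\|R_hSv\|_{L^\infty(\Omega)}\le c\,\|v\|$ and
$\|u_{\varrho h}\|_{L^\infty(\Omega)}\le c\,(1+h^{-n/2}\epsilon)$. Hence
\begin{equation}\label{maxnorm}
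 \|\widetilde p_h-I_hp\|_{L^\infty(\Omega)}\le c\,(h^2+\epsilon).
\end{equation}

Fix $\psi\in C_0^\infty((0,2/3)\times(0,1)^{n-1})$ with integral $1$ over
$\{x_1=1/3\}$. For $n=1$ this means $\psi(1/3)=1$. The fractional part of
$2^j/3$ is $1/3$ or $2/3$. Therefore $|p(x^k)|\ge c\,h$ at all nodes in the
support of $\psi$, and the midpoint $\overline x$ of the grid interval
containing $1/3$ satisfies $|\overline x-1/3|=\kappa/6$.

We may assume $\epsilon\le c_1h$ with a small fixed $c_1>0$, since
otherwise the claim holds. For large $j$, \eqref{maxnorm} then shows that
$\widetilde p_h$ and $p$ have the same sign at these nodes. By
\eqref{signh} and the midpoint rule,
\begin{align*}
 \langle\nabla u_{\varrho h},\nabla I_h\psi\rangle
 &=\kappa^n\sum_k\psi(x^k)\sign(1/3-x^k_1)
 =\int_\Omega\psi\,\sign(\overline x-x_1)\,dx+O(h^2),\\
 \langle\nabla R_hu_0,\nabla I_h\psi\rangle
 &=\langle z_0,I_h\psi\rangle
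 =\int_\Omega\psi\,\sign(1/3-x_1)\,dx+O(h^2).
\end{align*}
For $e_h=R_hu_0-u_{\varrho h}$ it follows that
\[
 \frac\kappa3-c\,h^2\le|\langle\nabla e_h,\nabla I_h\psi\rangle|
 \le|\langle e_h,\Delta\psi\rangle|+c\,h\,\|\nabla e_h\|
 \le c\,\|e_h\|\le c\,(\epsilon+h^2).
\]
This proves the claim.

For general $m$, extend the mesh to $(0,m)^n$ by reflections in the planes
$x_i\in\mathbb{Z}$. Extend $\overline u$, $u_0$, $p$, $u_{\varrho h}$ and
$\widetilde p_h$ by odd reflections. This preserves $H^2$ regularity and
the conditions \eqref{compl}. It also preserves the discrete constraints,
\eqref{signh}, and the equations
\[
 \langle\nabla\widetilde p_h,\nabla\varphi_k\rangle
 =\langle\overline u-u_{\varrho h},\varphi_k\rangle
 -\varrho\,\langle\nabla u_{\varrho h},\nabla\varphi_k\rangle
\]
which define $\widetilde p_h$. Indeed, at a node on a reflection plane,
$\varphi_k$ is even, so that all three terms vanish, as does
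$\widetilde p_h(x^k)$. The extensions of $u_0$ and $u_{\varrho h}$ thus
solve the corresponding problems on $(0,m)^n$.

We return to $\Omega$ by the scaling $u\mapsto\delta^2u(\cdot/\delta)$.
Compared with the case $m=1$, the bounds $f_\pm$ and the norm
$\|\Delta\overline u\|$ are unchanged, $h$ is multiplied by $\delta$, and
$\varrho$, $d$ and $\epsilon$ are multiplied by $\delta^2$. Hence
$\|u_0-u_{\varrho h}\|\ge c\,\delta h$. By \eqref{regcontrol},
$\|u_0-u_\varrho\|\le h^2=\sqrt n\,2^{-j}\delta h$, and the theorem follows
for large $j$.
\end{proof}

\noindent
For unbounded constraints we use that $K_{ch}$ depends on $f_\pm$ only
through the moments $\langle f_\pm,\varphi_k\rangle$. In the next theorem
the data depend on the mesh, and constants may depend on $q$.

\begin{theorem}\label{thm:lowq}
Let $\Omega=(0,1)^n$, $n\in\{2,3\}$, and $2\le q<\infty$. On each Kuhn mesh
with sufficiently large odd $N$, and for each $0<\varrho\le h^2$, there are
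data with $f_-=-f_+$ and
$\|\overline u\|_{X^2}+\|f_+\|_{L^q(\Omega)}\le c$ such that
\[
 \|u_\varrho-u_{\varrho h}\|\ge c\,h^{1-1/(2q)} .
\]
\end{theorem}

\begin{proof}
We construct two problems with the same discrete solution. Let
$p:=\sin(2\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$. The plane
$\Gamma:=\{x_1=1/2\}$ bisects a layer of mesh cubes $Q$, with centers $x_Q$.
Fix $0\le\chi\in C_0^\infty((0,1)^{n-1})$, $\chi\ne0$, and put
\[
 m:=\lceil\kappa^{-1/(3q)}\rceil,\qquad
 \psi:=\chi(x_2,\dots,x_n)\sin(m\pi x_2),\qquad
 \langle\mu,v\rangle:=\int_\Gamma\psi\,v .
\]
Let $\psi_\nu$, $\nu\in\mathbb{N}^{n-1}$, be the sine coefficients of
$\psi$. Write $\nu^*=m$ if $n=2$, and $\nu^*=(m,1)$ if $n=3$. The rapid
decay of the Fourier transform of $\chi$ gives, for large $m$,
\[
 |\psi_\nu|\le c\,(1+|\nu-\nu^*|)^{-8},\qquad \psi_{\nu^*}\ge c>0 .
\]
The sine coefficients of $\mu\in H^{-1}(\Omega)$ are
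$2\sin(j\pi/2)\psi_\nu$, and $S$ divides them by $\pi^2(j^2+|\nu|^2)$. Since
$\sum_{j\,\mathrm{odd}}(j^2+|\nu|^2)^{-2}\simeq|\nu|^{-3}$ and
$m\le|\nu|(1+|\nu-\nu^*|)$, we obtain
\begin{equation}\label{mu}
 \|S\mu\|\ge c\,m^{-3/2},\qquad
 \|S^2\mu\|_{L^\infty(\Omega)}\le c\sum_\nu|\psi_\nu|\,|\nu|^{-3}\le c\,m^{-3}.
\end{equation}

On the reference cube $[-1/2,1/2]^n$ there is a bounded function
$\widehat b$ which vanishes for $|\xi_1|<1/4$, is orthogonal to all
piecewise linear functions of its Kuhn mesh, and satisfies
$\int\widehat b\,\sign(-\xi_1)\,d\xi=1$. To see this, note that every Kuhn
simplex meets both $\{\xi_1>1/4\}$ and $\{\xi_1<-1/4\}$ in sets of positive
measure. Hence $\sign(-\xi_1)$ does not agree with a piecewise linear
function on $\{|\xi_1|>1/4\}$, and we can take a multiple of the residual
of its $L^2$ projection on this set.

Let $\psi_Q$ be the mean of $\psi$ over $Q\cap\Gamma$. For $0<\theta\le1$
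define
\[
 b(x):=\theta\,\kappa^{-1/q}\,\psi_Q\,\widehat b\big((x-x_Q)/\kappa\big)
 \quad\mbox{for } x\in Q,
\]
with $b=0$ outside the layer, and let $\zeta:=b\,\sign p$. Then $b$ is
orthogonal to $V_h$, and $\|b\|_{L^q(\Omega)}\le c$. For small $\kappa$ we
have $|p|\ge c\,\kappa$ on the support of $b$.

The measures $\zeta\,dx$ and $\theta\kappa^{1-1/q}\mu$ have equal mass in
each cube, and their total variations are at most
$c\,\theta\kappa^{1-1/q}$. Using
$H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ and $q\ge2$, we get
\[
 |\langle\zeta-\theta\kappa^{1-1/q}\mu,Sv\rangle|
 \le c\,\theta\,\kappa^{3/2-1/q}\|v\|\le c\,\theta\,\kappa\,\|v\|
 \quad\mbox{for all } v\in L^2(\Omega).
\]
Thus $\|S\zeta-\theta\kappa^{1-1/q}S\mu\|\le c\,\theta\kappa$. Since $S$ is
bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, \eqref{mu} and the choice
of $m$ give, for small $\kappa$,
\[
 \|S\zeta\|\ge c\,\theta\,\kappa^{1-1/(2q)},\qquad
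 \|S^2\zeta\|_{L^\infty(\Omega)}\le c\,\theta\,\kappa .
\]
Fix $\theta$, independently of $\kappa$, so small that $p$ and
$p+S^2\zeta$ have the same sign on the support of $b$.

Take $\overline u:=S(b^+\sign p)-\Delta p$, and consider the bounds
$f_\pm=\pm b^+$ and $f_\pm=\pm b^-$. In the first case, \eqref{compl} holds
for $z_0=b^+\sign p$ with adjoint state $p$. In the second case it holds
for $z_0=b^-\sign p$ with adjoint state $p+S^2\zeta$. The two projections
$u_0$ therefore differ by $S\zeta$. By \eqref{regcontrol}, the two states
$u_\varrho$ differ by at least $\|S\zeta\|-c\,h^2$. But $b^+-b^-$ is
orthogonal to $V_h$, so both problems have the same set $K_{ch}$ and the
same solution $u_{\varrho h}$. The asserted bound holds for at least one of
them.
\end{proof}

\section{Conclusions}
The finite element method of \cite{GLS} with $\varrho=h^2$ converges for
targets which violate the constraints, but in general not with second
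order. On quasi-uniform meshes and for $H^2$ targets vanishing on the
boundary, the worst-case order is $3/2$ for state constraints with $H^2$
barriers, and $1$ for bounded control constraints on convex domains. The
distance of the target from the admissible set governs the transition to
second order. For state constraints, local refinement together with a
smaller regularization parameter removes the loss. We have not treated
local refinement or non-convex domains for control constraints, and we do
not decide whether the logarithm at $s=3/2$ is necessary.

\end{document}
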